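# EXISTENCE OF SOLUTIONS AND THE DIMENSION OF THE EFFICIENT SET FOR VECTOR EQUILIBRIUM PROBLEMS UNDER NONCONVEX IMPROVEMENT SETS

Claude

*Autonomous unpublished manuscript*

*Let $E$ be an improvement set with respect to a solid cone in a real linear space, and let $\nu(E)$ be the least number of points of its algebraic interior whose convex hull contains the origin. We prove that a generalized vector equilibrium problem of Ky Fan type on a compact convex set has a weakly efficient solution under $E$ whenever its set of ordinary weakly efficient solutions has covering dimension at most $\nu(E)-2$. The set $E$ need not be convex or admit a nonzero nonnegative functional. The bound is sharp for every $E$ with finite $\nu(E)$. It is also exact for every convexlike vector optimization problem in $\mathbb R^m$ with closed ordering cone, compact image and semialgebraic upper image: if the properly efficient frontier has dimension $d\ge1$, then the largest value of $\nu(E)$ for which there is no weakly efficient solution is $d+1$.*

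**Keywords:** Generalized vector equilibrium problems; Improvement sets; Existence of solutions; Covering dimension; Nakamura number

**MSC2010:** 90C29; 90C33; 54F45

## 1. Introduction

Improvement sets were introduced by Chicco et al. [1] and extended to topological linear spaces by Gutiérrez et al. [2]. They allow exact and approximate efficiency to be treated together. Chen et al. [3] used them in vector equilibrium problems, and Gutiérrez et al. [4] studied them in linear spaces without a topology. In the latter setting, Liang, He and Zhang [5] considered a unified generalized vector equilibrium problem (UGVEP). Under a generalized convexity assumption, they described its weakly efficient solutions by the nonzero functionals in the dual cone $E^+$ of the improvement set $E$.

An improvement set need not be convex, however, and $E^+$ may be $\{0\}$. This happens for as simple a rule as "at least two of three criteria improve". The scalarization of [5] then produces no solutions. Existence results that start from a functional positive on $E$, such as [6, Theorem 8], do not apply either. We therefore ask: *under which improvement sets does a convex problem still have a solution?*

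The closest earlier answers concern voting rules. Greenberg [7], Schofield [8] and Strnad [9] showed that an undominated alternative exists for all continuous convex preferences on a compact convex set exactly when the dimension of that set is at most $\nu-2$, where $\nu$ is the Nakamura number [10] of the rule. Following this idea, we attach a number $\nu(E)$ to every improvement set with respect to a solid cone. We show that for an individual problem it should be compared with the dimension of the efficient set, which may be far smaller than that of the feasible set.

Firstly, under Ky Fan type assumptions on a compact convex set of any dimension, (UGVEP) has a weakly efficient solution if its ordinary weakly efficient solutions form a set of covering dimension at most $\nu(E)-2$ (Theorem 3.1). For no $E$ with finite $\nu(E)$ can this bound be raised (Theorem 3.2). The consequences include a Helly type theorem and existence results for strong and for Henig proper efficient solutions.

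Secondly, we prove a converse for each individual problem in two finite-dimensional semialgebraic classes. These are convexlike optimization problems with compact image (Theorem 4.1) and Ky Fan type problems with uniquely solvable scalarizations (Theorem 4.2). For such problems, the improvement sets under which a solution exists determine the dimension of the set of properly efficient values or solutions, respectively. We have not found these results in the literature.

Section 2 collects definitions and known facts. Section 3 contains the existence theorems, and Section 4 contains their converses.

## 2. Preliminaries

Let $Y$ be a real linear space with algebraic dual $Y^*$, and let $C\subset Y$ be a nontrivial pointed convex cone. For $K\subset Y$, the generated cone, the algebraic interior and the vector closure are denoted by $\operatorname{cone}(K)$, $\operatorname{cor}(K)$ and $\operatorname{vcl}(K)$, as in [5]. We put
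$$K^+:=\{\varphi\in Y^*\mid \varphi\ge0\text{ on }K\},\qquad C^{+i}:=\{\varphi\in Y^*\mid\varphi>0\text{ on }C\setminus\{0\}\}.$$
Except in Corollary 3.3, $C$ is **solid**, that is, $\operatorname{cor}(C)\neq\emptyset$. Every nonzero $\varphi\in C^+$ is positive on $\operatorname{cor}(C)$.

**Definition 2.1** ([2]). A nonempty set $E\subset Y$ is an improvement set if $0\notin E$ and $E+C=E$. The family of these sets is denoted by $\Im_Y$.

By [5, Lemma 2.5], $\operatorname{cor}(E)=E+\operatorname{cor}(C)$. Consequently,
$$\operatorname{cor}(E)=\operatorname{cor}(E)+C=\operatorname{cor}(E)+\operatorname{cor}(C).\tag{1}$$

**Definition 2.2.** For $E\in\Im_Y$, let
$$\nu(E):=\min\{k\mid 0\in\operatorname{conv}\{e_1,\dots,e_k\}\text{ for some }e_1,\dots,e_k\in\operatorname{cor}(E)\},$$
where $\min\emptyset=\infty$. Note that $\nu(E)\ge2$.

**Lemma 2.1.** Let $E\in\Im_Y$.

(i) If $e_1,\dots,e_k\in\operatorname{cor}(E)$ and $k<\nu(E)$, then some $\varphi\in C^+$ satisfies $\varphi(e_i)>0$ for all $i$.

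(ii) $\nu(E)=\infty$ if and only if $E^+\ne\{0\}$.

*Proof.* We use the fact that two disjoint nonempty convex sets, one of them solid, can be separated by a nonzero functional [11].

(i) By (1), $e_i=e_i'+q_i$ with $e_i'\in\operatorname{cor}(E)$ and $q_i\in\operatorname{cor}(C)$. If a convex combination of the $e_i'$ were equal to $-c$ with $c\in C$, the same combination of the points $e_i'+c\in\operatorname{cor}(E)$ would vanish. Thus $\operatorname{conv}\{e_1',\dots,e_k'\}$ misses $-C$. Separation gives $\varphi\in C^+\setminus\{0\}$ with $\varphi(e_i')\ge0$, and hence $\varphi(e_i)>0$.

(ii) A nonzero element of $E^+$ is positive on $\operatorname{cor}(E)$, which forces $\nu(E)=\infty$. Conversely, if $\nu(E)=\infty$, separate $0$ from $\operatorname{conv}(\operatorname{cor}(E))$. The resulting functional is nonnegative on $E+\operatorname{cor}(C)$, and hence on $E$. □

**Example 2.1.** Let $C=\mathbb R^m_+$, let $\mathcal J$ be a nonempty family of nonempty subsets of $\{1,\dots,m\}$, and let
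$$E=\bigcup_{J\in\mathcal J}\{y\in\mathbb R^m\mid y_j>0\text{ for all }j\in J\}.$$
Vectors that are positive on $J_1,\dots,J_k$, respectively, can be chosen with sum zero exactly when $J_1\cap\dots\cap J_k=\emptyset$. Hence $\nu(E)$ is the least number of members of $\mathcal J$ with empty intersection, which is the Nakamura number of $\mathcal J$.

Let $A$ be a nonempty set, let $F:A\times A\rightrightarrows Y$ have nonempty values, and put $F(x,A):=\bigcup_{y\in A}F(x,y)$. The problem (UGVEP) asks for $\bar x\in A$ with $F(\bar x,A)\cap(-E)=\emptyset$.

**Definition 2.3** ([5]). The set of weakly efficient solutions of (UGVEP) is
$$WE(F,A;E):=\{x\in A\mid F(x,A)\cap(-\operatorname{cor}(E))=\emptyset\}.$$

We call the elements of $WE(F,A):=WE(F,A;\operatorname{cor}(C))$ *ordinary* weakly efficient solutions. For $\varphi\in C^+$, put
$$S_\varphi:=\{x\in A\mid\varphi(z)\ge0\text{ for all }z\in F(x,A)\}.$$
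Then $S_\varphi\subset WE(F,A)$ whenever $\varphi\neq0$. The vector optimization problem with objective $g:A\to Y$ corresponds to $F_g(x,y):=\{g(y)-g(x)\}$.

Our existence results require a topology on the feasible set, but none on $Y$.

**Definition 2.4.** We say that $F$ is *of Ky Fan type* with respect to $C$ if $A$ is a compact convex subset of a Hausdorff locally convex space $X$ and the following conditions hold:

(A1) $F(x,x)\subset C$ for all $x\in A$.

(A2) $tF(x,y_1)+(1-t)F(x,y_2)\subset F(x,ty_1+(1-t)y_2)+C$ for all $x,y_1,y_2\in A$ and $t\in[0,1]$.

(A3) For all $y\in A$ and $w\in Y$, the set $U(y,w):=\{x\in A\mid F(x,y)\cap(w-\operatorname{cor}(C))\ne\emptyset\}$ is open in $A$.

For a real-valued $F$, these are nonnegativity on the diagonal, convexity in $y$ and upper semicontinuity in $x$. By (A3), $WE(F,A)$ is compact.

**Lemma 2.2** ([12]). Let $A$ be a nonempty compact convex subset of a Hausdorff topological linear space. If $R:A\rightrightarrows A$ has nonempty convex values and every set $\{x\mid y\in R(x)\}$ is open in $A$, then $x\in R(x)$ for some $x\in A$.

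We write $\dim$ for the covering dimension. It does not increase on passing to a closed subset. For compact convex sets and for semialgebraic sets it agrees with the usual dimension.

**Lemma 2.3** ([13]). Let $U_1,\dots,U_N$ be an open cover of a compact Hausdorff space $K$. Then $K$ is covered by closed sets $K_i\subset U_i$. If $\dim K\le n$, they can be chosen so that each point belongs to $K_i$ for at most $n+1$ indices $i$.

## 3. Existence of solutions for (UGVEP)

Since no fixed functional need be nonnegative on $E$, we scalarize with a functional that depends on the point.

**Lemma 3.1.** Let $F$ be of Ky Fan type, and let $\Lambda$ be the convex hull of finitely many elements of $C^+$, with its Euclidean topology.

(i) The set $\{(x,\varphi)\in A\times\Lambda\mid x\in S_\varphi\}$ is compact.

(ii) For every continuous mapping $x\mapsto\varphi_x$ from $A$ to $\Lambda$, there exists $\bar x\in A$ with $\bar x\in S_{\varphi_{\bar x}}$.

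*Proof.* For $y\in A$, let $O_y$ consist of the pairs $(x,\varphi)\in A\times\Lambda$ such that $\varphi(z)<0$ for some $z\in F(x,y)$. Then
$$O_y=\bigcup_{w\in Y}U(y,w)\times\{\varphi\in\Lambda\mid\varphi(w)<0\}.$$
The inclusion $\supset$ follows from $\Lambda\subset C^+$. For the other inclusion, take $w=z+\varepsilon q$ with $q\in\operatorname{cor}(C)$ and $\varepsilon>0$ small. Thus $O_y$ is open. The set in (i) is the complement of $\bigcup_yO_y$, so it is compact.

If (ii) fails, then $R(x):=\{y\in A\mid(x,\varphi_x)\in O_y\}$ is nonempty for every $x$. It is convex by (A2), and the sets $\{x\mid y\in R(x)\}$ are open. Lemma 2.2 gives $x\in R(x)$, contrary to (A1). □

**Theorem 3.1.** Let $F$ be of Ky Fan type, $E\in\Im_Y$ and $\varphi_0\in C^+\setminus\{0\}$. Put
$$W:=\bigcup_{\varphi\in\varphi_0+C^+}S_\varphi\subset WE(F,A).$$
Assume that $\nu(E)=\infty$, or that every compact subset of $W$ has dimension at most $\nu(E)-2$. Then the closure $\overline W$ contains a point of $WE(F,A;E)$. In particular,
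$$\dim WE(F,A)\le\nu(E)-2\quad\Longrightarrow\quad WE(F,A;E)\ne\emptyset.$$

*Proof.* By Lemma 3.1(ii), $W\neq\emptyset$. Suppose that $\overline W$ misses $WE(F,A;E)$. For each $x\in\overline W$, there are $y\in A$ and $z\in F(x,y)$ with $-z\in\operatorname{cor}(E)$. By (1), $x\in U(y,-e)$ for some $e\in\operatorname{cor}(E)$. Hence the compact set $\overline W$ is covered by finitely many open sets
$$U_i=U(y_i,-e_i),\qquad e_i\in\operatorname{cor}(E),\quad i=1,\dots,N.$$

Let $\mathcal I$ be the family of all $I\subset\{1,\dots,N\}$ with $|I|<\nu(E)$. Adding to $\varphi_0$ a large multiple of the functional from Lemma 2.1(i), we obtain, for each $I\in\mathcal I$,
$$\varphi_I\in\varphi_0+C^+\quad\text{with}\quad\varphi_I(e_i)>0\ \text{ for all }i\in I.$$
Let $\Lambda:=\operatorname{conv}\{\varphi_I\mid I\in\mathcal I\}$ and $K:=\bigcup_{\varphi\in\Lambda}S_\varphi$. By Lemma 3.1(i), $K$ is a compact subset of $W$. By Lemma 2.3, it is covered by closed sets $K_i\subset K\cap U_i$ such that
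$$\{i\mid x\in K_i\}\in\mathcal I\quad\text{for every }x\in A.$$

It follows that the open sets $A\setminus\bigcup_{i\notin I}K_i$, $I\in\mathcal I$, cover $A$. Take a subordinate continuous partition of unity $(\rho_I)$ and define
$$\varphi_x:=\sum_{I\in\mathcal I}\rho_I(x)\varphi_I\in\Lambda.$$
If $x\in K_i$ and $\rho_I(x)>0$, then $i\in I$. Therefore
$$\varphi_x(e_i)>0\quad\text{whenever }x\in K_i.\tag{2}$$

Lemma 3.1(ii) provides $\bar x\in S_{\varphi_{\bar x}}\subset K$. Choose $i$ with $\bar x\in K_i\subset U_i$, and then choose $z\in F(\bar x,y_i)\cap(-e_i-\operatorname{cor}(C))$. By (2),
$$\varphi_{\bar x}(z)\le-\varphi_{\bar x}(e_i)<0.$$
This contradicts $\bar x\in S_{\varphi_{\bar x}}$. □

**Theorem 3.2.** Let $A$ be a nonempty compact convex subset of a Hausdorff locally convex space $X$, and let $E\in\Im_Y$ with $\nu(E)<\infty$. Then $WE(F,A;E)\ne\emptyset$ for every $F$ of Ky Fan type if and only if $\dim A\le\nu(E)-2$.

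If $\dim A\ge\nu(E)-1$, there is a counterexample of the form $F_g$. When $X$ has a continuous norm, it can be chosen so that $WE(F_g,A)$ lies in a simplex of dimension $\nu(E)-1$.

*Proof.* Necessity. Put $k=\nu(E)-1$ and suppose that $\dim A\ge k$. Choose $e_0,\dots,e_k\in\operatorname{cor}(E)$ and $\lambda_i\ge0$, not all zero, with $\sum_i\lambda_ie_i=0$. By minimality, all $\lambda_i$ are positive. After rescaling, we may assume that $\lambda_i\ge k+1$.

Let $\Delta\subset A$ be a $k$-simplex with vertices $a_0,\dots,a_k$. Put $a_{k+1}=a_0$ and $L=\operatorname{span}\{e_0,\dots,e_k\}$. The vectors $a_i-a_{i+1}$ sum to zero, and the first $k$ of them are linearly independent. Hence there is a continuous linear mapping $T:X\to L$ with
$$T(a_i-a_{i+1})=\lambda_ie_i,\qquad i=0,\dots,k.$$
Every $a\in\Delta$ has a barycentric coordinate, say the $i$th, that is at least $1/(k+1)$. For this index,
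$$b:=a-\lambda_i^{-1}(a_i-a_{i+1})\in\Delta\quad\text{and}\quad T(a-b)=e_i.\tag{3}$$

Fix $q\in\operatorname{cor}(C)$ and a norm $|\cdot|$ on $L$ such that $q+w\in\operatorname{cor}(C)$ for $|w|\le1$. Let $p$ be a continuous seminorm on $X$ with $p(u)\ge|Tu|$ for all $u$, and define
$$g(x):=Tx+\Big(\min_{a\in\Delta}p(x-a)\Big)q.$$
The coefficient of $q$ is convex, and $g$ is continuous with values in a finite-dimensional subspace. So $F_g$ is of Ky Fan type.

Given $x\in A$, let $a\in\Delta$ attain the minimum. Then
$$g(x)-g(a)=T(x-a)+p(x-a)q.$$
This vector belongs to $\operatorname{cor}(C)$ if $p(x-a)>0$, and it is zero otherwise. With $b$ as in (3), we get $g(x)-g(b)\in e_i+C\subset\operatorname{cor}(E)$. Hence $WE(F_g,A;E)=\emptyset$. If $p$ is chosen to be a norm, the same formula shows that $WE(F_g,A)\subset\Delta$.

Sufficiency. This follows from Theorem 3.1. □

**Corollary 3.1.** Let $F$ be of Ky Fan type with $\dim WE(F,A)\le n$. Let $(E_\alpha)$ be a nonempty family in $\Im_Y$ such that any $n+1$ or fewer of the cones $E_\alpha^+$ have a common nonzero element. Then $\bigcap_\alpha WE(F,A;E_\alpha)\neq\emptyset$.

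*Proof.* The improvement set $E=\bigcup_\alpha E_\alpha$ satisfies $\operatorname{cor}(E)=E+\operatorname{cor}(C)=\bigcup_\alpha\operatorname{cor}(E_\alpha)$. Any $n+1$ points of this set are positive under a common functional. So $\nu(E)\ge n+2$, and Theorem 3.1 applies. □

**Corollary 3.2.** Let $C=\operatorname{vcl}(C)$ and let $F$ be of Ky Fan type. If $WE(F,A)$ is totally disconnected, then there is a strong solution, that is, a point $\bar x\in A$ with $F(\bar x,A)\subset C$.

*Proof.* A totally disconnected compact Hausdorff space has dimension zero. Apply Theorem 3.1 to $E=Y\setminus(-C)$, for which $\operatorname{cor}(E)=E$ and $\nu(E)\ge2$. □

For the next result, $C$ need not be solid. As in [5], let $C=\operatorname{cone}(B)$ with $B$ convex, and let $V$ be a balanced, absorbent and convex set with $0\notin B+V$. Then $C_V:=\operatorname{cone}(B+V)$ is a solid pointed convex cone. A point $\bar x$ is an $E$-Henig proper efficient solution with respect to $B$ if $\operatorname{cone}(F(\bar x,A)+E)\cap(-C_{V'})=\{0\}$ for some such set $V'$. Put $B^{st}:=\{\varphi\in Y^*\mid\inf_B\varphi>0\}$.

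**Corollary 3.3.** Let $E\in\Im_Y$ and $n\ge0$. Assume that:

(i) $F$ is of Ky Fan type with respect to $C_V$;

(ii) every compact subset of $\bigcup_{\varphi\in B^{st}}S_\varphi$ has dimension at most $n$;

(iii) no convex combination of $n+1$ or fewer points of $E$ belongs to $-\operatorname{cor}(C_V)$.

Then (UGVEP) has an $E$-Henig proper efficient solution with respect to $B$.

*Proof.* By (iii), $E'=E+\operatorname{cor}(C_V)$ is an improvement set with respect to $C_V$, with $\operatorname{cor}(E')=E'$ and $\nu(E')\ge n+2$. Every nonzero $\varphi\in C_V^+$ lies in $B^{st}$, because $\inf_B\varphi\ge\sup_V\varphi>0$. Theorem 3.1 thus gives $\bar x$ such that $F(\bar x,A)+E$ misses $-\operatorname{cor}(C_V)$. Since $C_{V/2}\setminus\{0\}\subset\operatorname{cor}(C_V)$, we may take $V'=V/2$. □

**Remark 3.1.** (i) If $\nu(E)<\infty$, then $E^+=\{0\}$ by Lemma 2.1. None of the solutions obtained in Theorem 3.1 then comes from the scalarization in [5, Theorem 3.1].

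(ii) Theorem 3.2 is the counterpart of the results of [7, 8, 9] for arbitrary improvement sets. Those results concern the rules in Example 2.1, but they also allow quasiconvex criteria. For convex criteria, Theorem 3.1 strengthens their existence assertions by replacing $\dim A$ with $\dim WE(F,A)$.

(iii) If every $S_\varphi$, $\varphi\ne0$, is a singleton, Theorem 3.1 is closely related to Karasev's topological central point theorem [14] for continuous mappings from a simplex to a metric space of given dimension. Here $S_\varphi$ need not be a singleton, or even connected.

## 4. The dimension of the efficient set

We now fix the problem and vary $E$. In this section, $Y=\mathbb R^m$ and $C$ is closed, pointed and solid. Thus $C^{+i}$ is the nonempty interior of $C^+$.

For $g:A\to\mathbb R^m$, the *properly efficient frontier* is
$$\operatorname{Pr}(g):=\{z\in g(A)\mid z\text{ minimizes some }\varphi\in C^{+i}\text{ over }g(A)\}.$$

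We use the following standard facts [15].

- Sets and functions defined from semialgebraic ones by first-order formulas are semialgebraic.
- A semialgebraic set of dimension $d$ contains a $d$-dimensional $C^1$ submanifold, and its closure has dimension $d$.
- A semialgebraic mapping on an open set is $C^2$ on a dense open semialgebraic subset. The image of that subset has dimension equal to the maximal rank of the derivative there.

**Lemma 4.1.** Let $d\ge1$, and let $\Lambda_1,\dots,\Lambda_N\subset C^{+i}$ be compact convex sets, any $d$ or fewer of which have a common point. Put
$$E_i:=\{y\mid\varphi(y)>0\text{ for all }\varphi\in\Lambda_i\},\qquad E:=E_1\cup\dots\cup E_N.$$
Then $E\in\Im_Y$ and $\nu(E)\ge d+1$. If $\bar x\in WE(F,A;E)$ and $F(\bar x,A)+C$ is convex, then each $\Lambda_i$ contains a functional $\varphi$ with $\bar x\in S_\varphi$.

*Proof.* Each $E_i$ is open and convex, contains $C\setminus\{0\}$, omits $0$ and satisfies $E_i+C=E_i$. Any $d$ points of $E$ are positive under a common functional. This proves the first assertion.

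For the second, separate $F(\bar x,A)+C$ from $-E_i$. We obtain $\psi\ne0$ that is nonnegative on $F(\bar x,A)$ and on $E_i$. The closure of $E_i$ is the dual cone of $\Lambda_i$, and $\operatorname{cone}(\Lambda_i)$ is closed. By the bipolar theorem, $\psi$ is a positive multiple of an element of $\Lambda_i$. □

For a convex function $h:\mathbb R^d\to\mathbb R$, we call the sets
$$Z_h(\xi):=\{t\in\mathbb R^d\mid\xi\in\partial h(t)\},\qquad\xi\in\mathbb R^d,$$
its *contact sets*. A *blocking family* for $h$ is a finite family of compact convex sets such that any $d$ or fewer members have a common point, but no contact set meets all members.

**Lemma 4.2.** Let $d\ge1$. Every convex function $H:\mathbb R^d\to\mathbb R$ with $H(t)\to\infty$ as $|t|\to\infty$ has a blocking family.

*Proof.* Choose inductively a countable dense set $\mathcal U\subset\mathbb R^d$ in which any $d$ distinct vectors are linearly independent. Call a half-space $\{t\mid u\cdot t\ge\alpha\}$ *generic* if $u\in\mathcal U$. Any $d$ or fewer generic half-spaces have a common point, since those with the same $u$ are nested.

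*Claim.* Let $Z=Z_H(\xi)\ne\emptyset$. Let $D$ be either empty or a closed ball centered at $0$ that misses $Z$. Then some generic half-space contains $D$ and misses $Z_H(\zeta)$ for all $\zeta$ in an open neighborhood of $\xi$.

The set $Z$ is closed and convex, and $H$ is affine on it. Hence $Z$ contains no line. Therefore the domain of its support function $s_Z$ is a convex cone with nonempty interior [16, Section 13]. On this interior $s_Z$ is continuous, and for each $u$ in it the sets $\{t\in Z\mid u\cdot t\ge\beta\}$ are bounded.

If $D$ has radius $r$, strict separation gives $u_0$ with $s_Z(u_0)<-r|u_0|$. Add to $u_0$ a small multiple of an interior point of the domain, and then perturb the result. This gives an interior point $u\in\mathcal U$ with $s_Z(u)<\alpha:=-r|u|$. If $D=\emptyset$, take any interior point $u\in\mathcal U$ and any $\alpha>s_Z(u)$. In both cases $Q=\{t\mid u\cdot t\ge\alpha\}$ contains $D$ and misses $Z$.

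Suppose that $\xi_j\to\xi$ and $t_j\in Q\cap Z_H(\xi_j)$. A cluster point of $(t_j)$ would belong to $Q\cap Z$. So we may assume that $|t_j|\to\infty$ and $t_j/|t_j|\to w$, where $u\cdot w\ge0$. Fix $t_0\in Z$. Since $t_j$ minimizes the convex function $t\mapsto H(t)-\xi_j\cdot t$,
$$H(t)-\xi_j\cdot t\le H(t_0)-\xi_j\cdot t_0\quad\text{for all }t\in[t_0,t_j].$$
Passing to the limit gives $t_0+\mathbb R_+w\subset Z$. This contradicts the boundedness of $\{t\in Z\mid u\cdot t\ge u\cdot t_0\}$ and proves the claim.

We now construct closed balls $D_j$ centered at $0$, open sets $G_j\supset\partial H(D_j)$, and finite families $\mathcal Q_j$ of generic half-spaces. Start with $D_0=G_0=\emptyset$, and let $D_1$ be the unit ball.

At step $j=1,\dots,d+1$, the set $\partial H(D_j)\setminus G_{j-1}$ is compact. The contact sets of its elements are nonempty and miss $D_{j-1}$. Apply the claim with $D=D_{j-1}$, and select finitely many of the resulting neighborhoods that cover this compact set. Let $\mathcal Q_j$ consist of the corresponding half-spaces, and let $G_j$ be the union of $G_{j-1}$ with these neighborhoods. Finally, choose $D_{j+1}\supset D_j$ so large that any $d$ or fewer members of $\mathcal Q_1\cup\dots\cup\mathcal Q_j$ have a common point in $D_{j+1}$.

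Take at most $d$ of the constructed half-spaces, each labelled by a step at which it was selected. Some label $j\in\{1,\dots,d+1\}$ is not used. The half-spaces with smaller labels have a common point in $D_j$, and those with larger labels contain $D_j$. Hence all of them have a common point in $D_{d+1}$.

On the other hand, if $Z_H(\xi)$ meets $D_{d+1}$, then $\xi\in G_{d+1}$, so $Z_H(\xi)$ misses one of the half-spaces. Thus $D_{d+1}$ and the sets $Q\cap D_{d+1}$, $Q\in\mathcal Q_1\cup\dots\cup\mathcal Q_{d+1}$, form a blocking family. □

To stay inside $C^{+i}$, we need blocking families in a prescribed small ball.

**Lemma 4.3.** Let $d\ge1$, and let $h:\mathbb R^d\to\mathbb R$ be convex with unique minimizer $0$. Assume that $h$ is semialgebraic on a closed ball $\Omega$ of positive radius centered at $0$. Then $h$ has a blocking family whose members lie in $\Omega$.

*Proof.* The function $f(\xi):=\max_{t\in\Omega}(\xi\cdot t-h(t))$ is convex and semialgebraic, and $\partial f(0)=\{0\}$. Hence $\partial f(\xi)\subset\operatorname{int}\Omega$ for $\xi$ near $0$. Choose such a point $\xi_0$ near which $f$ is $C^2$ and its Hessian has constant rank, and put $t_0=\nabla f(\xi_0)$.

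Replace $h(t)$ by $h(t_0+t)-h(t_0)-\xi_0\cdot t$, and $\Omega$ by $\Omega-t_0$. This translates the contact sets and replaces $f(\xi)$ by $f(\xi_0+\xi)-f(\xi_0)-t_0\cdot\xi$. We may therefore assume that $0\in\operatorname{int}\Omega$, that $f\ge f(0)=0$, and that $f$ is $C^2$ with Hessian of constant rank near $0$.

Let $L=\ker\nabla^2f(0)$. Write $\xi=\xi'+\xi''$ with $\xi'\in L^\perp$ and $\xi''\in L$, and decompose $t$ in the same way. Near $0$, the zero set of $f$ coincides with that of $\nabla f$. By the constant rank theorem, it is a manifold whose tangent space at $0$ is $L$. Being convex, it lies in $L$, and so it contains a neighborhood of $0$ in $L$. Taylor's formula at $\xi''$ now gives $a,b,\eta>0$ such that
$$a|\xi'|^2\le f(\xi)\le b|\xi'|^2\quad\text{if }|\xi'|,|\xi''|\le\eta.\tag{4}$$

Let $M\ge\eta$ be a Lipschitz constant for $h$ near $0$. We claim that, for small $t$,
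$$\frac{|t'|^2}{4b}+\eta|t''|\le h(t)\le\frac{M|t'|^2}{4a\eta}+M|t''|.\tag{5}$$
For the first inequality, use $h(t)\ge\xi\cdot t-f(\xi)$ and (4), with $\xi'=t'/(2b)$ and $\xi''=\eta t''/|t''|$ (or $\xi''=0$ if $t''=0$). For the second, take $\xi\in\partial h(t)$. Then $|\xi|\le M$ and $h(t)=\xi\cdot t-f(\xi)$. By convexity and (4),
$$f(\xi)\ge\frac M\eta f\Big(\frac\eta M\xi\Big)\ge\frac{a\eta}M|\xi'|^2,$$
and the second inequality follows.

Put $J_\varepsilon t=\varepsilon t'+\varepsilon^2t''$ and $h_\varepsilon=\varepsilon^{-2}h\circ J_\varepsilon$. By (5), these convex functions are pointwise bounded as $\varepsilon\to0$. Along a sequence $\varepsilon\to0$, they converge locally uniformly to a finite convex function $H$ [16, Theorem 10.9]. The bounds (5) hold for $H$ on all of $\mathbb R^d$. By Lemma 4.2, $H$ has a blocking family $Q_1,\dots,Q_N$.

This family also blocks $h_\varepsilon$ for all sufficiently small $\varepsilon$ in the sequence. Otherwise, along a subsequence, there would be points $t_{\varepsilon,i}\in Q_i$ and vectors $\xi_\varepsilon\in\bigcap_i\partial h_\varepsilon(t_{\varepsilon,i})$. The $\xi_\varepsilon$ are bounded, since the $h_\varepsilon$ are uniformly Lipschitz on bounded sets. Passing to limits in the subgradient inequalities would give a contact set of $H$ meeting every $Q_i$.

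Hence, for a small $\varepsilon$, the sets $J_\varepsilon Q_i$ lie in $\Omega$ and form a blocking family for $h$. □

**Theorem 4.1.** Let $A$ be a nonempty set and $g:A\to\mathbb R^m$. Assume that $g(A)$ is compact and that the upper image $P=g(A)+C$ is convex. Put $d=\dim\operatorname{Pr}(g)$.

(i) $WE(F_g,A;E)\ne\emptyset$ for every $E\in\Im_Y$ with $\nu(E)\ge d+2$.

(ii) If $P$ is semialgebraic and $d\ge1$, there is $E\in\Im_Y$ with $\nu(E)=d+1$ and $WE(F_g,A;E)=\emptyset$. It can be taken to be a finite union of open convex cones containing $C\setminus\{0\}$.

Thus, under the assumptions of (ii),
$$\dim\operatorname{Pr}(g)=\max\{\nu(E)\mid E\in\Im_Y,\ WE(F_g,A;E)=\emptyset\}-1.$$

*Proof.* (i) Apply Theorem 3.1 to the compact convex set $A'=\operatorname{conv}g(A)\subset P$, the mapping $F'(z,w)=\{w-z\}$ and some $\varphi_0\in C^{+i}$. If a point $g(x)+c\in A'$, with $c\in C$, minimizes an element of $C^{+i}$ over $A'$, then $c=0$. Hence $W\subset\operatorname{Pr}(g)$ and $\overline W\subset g(A)$. We obtain $\bar x\in A$ with $g(\bar x)\in WE(F',A';E)$. Therefore $\bar x\in WE(F_g,A;E)$.

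(ii) The cone $C$ is the recession cone of $P$, so it is semialgebraic. The minimizers of an element of $C^{+i}$ over $P$ and over $g(A)$ coincide. Hence $\operatorname{Pr}(g)$ is semialgebraic and contains a $d$-dimensional $C^1$ submanifold. Take a point $z$ of this submanifold, with tangent space $\Theta$, and choose $\varphi_0\in C^{+i}$ minimized over $g(A)$ at $z$. Every functional minimized over $g(A)$ at $z$ vanishes on $\Theta$.

Choose $\psi_1,\dots,\psi_d\in Y^*$ whose restrictions form a basis of $\Theta^*$. For $t\in\mathbb R^d$, put
$$\varphi_t:=\varphi_0+\sum_{j=1}^dt_j\psi_j,\qquad h(t):=\max_{w\in g(A)}\varphi_t(z-w).$$
The function $h$ is convex and $h(0)=0$. If $t\ne0$, then $\varphi_t$ does not vanish on $\Theta$, so $h(t)>0$.

Let $\Omega$ be a closed ball centered at $0$ on which $\varphi_t\in C^{+i}$. For $t\in\Omega$, the maximum may be taken over $P$, so $h$ is semialgebraic on $\Omega$. Lemma 4.3 gives a blocking family $Q_1,\dots,Q_N$ in $\Omega$. Let $E$ be the improvement set of Lemma 4.1 associated with $\Lambda_i=\{\varphi_t\mid t\in Q_i\}$. Then $\nu(E)\ge d+1$.

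Suppose that $\bar x\in WE(F_g,A;E)$. By Lemma 4.1, each $Q_i$ contains a point $t$ with $\bar x\in S_{\varphi_t}$, that is,
$$h(t)=\varphi_t(z-g(\bar x)).$$
The right-hand side is an affine function of $t$ that is nowhere larger than $h$. So a single contact set of $h$ meets every $Q_i$, a contradiction. Hence $WE(F_g,A;E)=\emptyset$, and (i) forces $\nu(E)=d+1$. □

**Example 4.1.** Let $m\ge3$ and $C=\mathbb R^m_+$, and let $g$ be the identity on
$$A=\{z\in[0,2]^m\mid z_i+z_j\ge2\text{ for }i\ne j\}.$$
If the smallest coordinate of $z\in A$ is $z_i=t\le1$, then all other coordinates are at least $2-t$. If it exceeds $1$, then $z$ is dominated by $(1,\dots,1)$. The frontier therefore consists of $m$ segments issuing from $(1,\dots,1)$, and $d=1$.

By Theorem 4.1, the problem has a weakly efficient solution under every $E$ with $\nu(E)\ge3$. A bound in terms of the feasible set would require $\nu(E)\ge m+2$. By Carathéodory's theorem and Lemma 2.1, that covers only the sets with $E^+\ne\{0\}$.

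A similar converse holds for equilibrium problems that need not come from an objective function.

**Theorem 4.2.** Let $A\subset\mathbb R^n$ and let $F$ be of Ky Fan type. Assume that $S_\varphi=\{s(\varphi)\}$ for every $\varphi\in C^{+i}$, where $s:C^{+i}\to A$ is semialgebraic. Put $d=\dim s(C^{+i})$. Then $WE(F,A;E)\ne\emptyset$ for every $E\in\Im_Y$ with $\nu(E)\ge d+2$. If $d\ge1$, then $WE(F,A;E)=\emptyset$ for some $E\in\Im_Y$ with $\nu(E)=d+1$.

*Proof.* The first assertion follows from Theorem 3.1 with $\varphi_0\in C^{+i}$.

Let $d\ge1$. By Lemma 3.1(i), $s$ is continuous. It is $C^2$ on a dense open semialgebraic set, whose image is dense in $s(C^{+i})$ and thus has dimension $d$. The derivative of $s$ therefore has rank $d$ somewhere. Consequently, $s$ is injective on some $d$-simplex in $C^{+i}$.

Let $\Lambda_0,\dots,\Lambda_d$ be the facets of this simplex, and let $E$ be given by Lemma 4.1. By (A2), every set $F(x,A)+C$ is convex. Hence any $\bar x\in WE(F,A;E)$ belongs to all the sets $s(\Lambda_i)$. By injectivity, the facets would then have a common point, which is impossible. Thus $WE(F,A;E)=\emptyset$. Lemma 4.1 and the first assertion give $\nu(E)=d+1$. □

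**Remark 4.1.** For $C=\mathbb R^m_+$, Theorem 4.1(ii) covers multiobjective linear, convex quadratic and semidefinite programs with compact semialgebraic feasible sets. Theorem 4.2 covers affine vector variational inequalities with positive definite matrices on polytopes. We do not know whether Theorem 4.1(ii) holds for every convex upper image. Semialgebraicity is used in its proof to find the submanifold and to obtain the estimate (4).
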